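\documentclass[a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\gamename}{\textsc}
\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\GG}{\textsc{gg}}
\newcommand{\Hav}{\textsc{havannah}}
\newcommand{\Tw}{\textsc{twixt}}
\newcommand{\Hex}{\textsc{hex}}

\title{A One-Tile Proof that Havannah is \textsc{pspace}-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bonnet, Jamain, and Saffidine showed that deciding the winner of a given
position, on a board of arbitrary size, is \pspace-complete in \Hav{} and in
\Tw.

We give a simpler proof of their main result, the one for \Hav. The reduction
is from \gamename{generalized geography} and has a single gadget: a small
hexagonal ring with three gaps. One move of the token is simulated by one stone.

For \Tw, we keep their reduction from \Hex{} in outline and give a version that
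needs no analysis of dominated moves.
\end{abstract}

\section{Introduction}

In a connection game, the players compete to join parts of the board with their
pieces. In \Hex{} and \Tw, each of them tries to join two opposite sides. In
\Hav, one may join two corners, join three sides, or close a ring. A ring can be
built anywhere, so a hardness proof for \Hav{} has to control the threats
available to both players over the whole board.

The complexity of these games was first studied by Even and
Tarjan~\cite{EvenTarjan}, who proved \pspace-completeness for \Hex{} played on
graphs, and by Reisch~\cite{Reisch}, who did so for the usual board. Bonnet,
Jamain, and Saffidine~\cite{BJS14} added \Hav{} and \Tw{} to the list. Their
\Hav{} position is made of wires, crossovers, and three vertex gadgets. Their
journal article~\cite{BJS16} contains the simplest earlier proof that we know.
It avoids crossovers by starting from a planar graph, but it has four vertex
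gadgets joined by wires and curves, and these are verified through separate
forcing sequences, one of which runs to a dozen moves or more.

We keep three ideas from~\cite{BJS14,BJS16}. The source problem is planar
\gamename{generalized geography}; the token is a threat to close a ring in two
moves; and a player who loses the initiative falls to a slower win that the
opponent holds in reserve. Our contribution is that one tile of 37 cells can
serve as wire, curve, choice, merge, starting vertex, and reserve. A single
lemma (Lemma~\ref{lem:ring}) accounts for all the rings that can arise,
including those that run through empty parts of the board. After that lemma no
geometry is left, and a strategy with three cases finishes the proof.

For \Hav{} we rely on two classical results: the hardness of planar
\gamename{generalized geography}~\cite{LS}, as in~\cite{BJS16}, and a way of
drawing planar graphs~\cite{RT}. Section~\ref{sec:twixt} is independent of the
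rest and treats \Tw, so that both theorems of~\cite{BJS14} are covered. For each
game, the input is a position and a player to move, and the question is whether
White has a winning strategy.

\section{Havannah}

The board of \Hav{} is a regular hexagon made of hexagonal cells. White and
Black alternately put a stone on an empty cell, where it stays. The winner is
the first to own a \emph{bridge} (a connected group containing two corners), a
\emph{fork} (a connected group touching three sides, corners excluded), or a
\emph{ring} (a cycle of stones enclosing at least one cell, occupied or not).
Each move fills a cell, so depth-first search solves the game in polynomial
space.

We identify cells with points of the triangular lattice and write
$e_0,\dots,e_5$ for the six unit steps in cyclic order. In this section,
distances are counted in steps. Since the lattice is a plane graph, a ring $R$
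and a cell $x$ that it encloses satisfy the following.
\begin{description}
\item[(R1)] Every neighbor of $x$ is enclosed or belongs to $R$.
\item[(R2)] $R$ meets each of the six rays $\{x+te_i : t\ge1\}$. In particular,
$|R|\ge6$.
\end{description}

\subsection{Generalized Geography.}

An instance of \gamename{generalized geography} (\GG) is a directed graph $G$
with a token on a vertex $s$. The players alternately push the token along an
arc to a vertex that it has never occupied, and whoever cannot do so loses.
Lichtenstein and Sipser~\cite{LS} proved that deciding the winner is
\pspace-complete even if $G$ is planar, bipartite, and of maximum total degree
3, and $s$ has in-degree 0 and out-degree 2 (see also~\cite[Lemma~2.1]{Tiles}
for this formulation).

We may assume that the underlying graph is connected. Color it properly in black
and white with $s$ black, and call the first player White. Each player then
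moves the token \emph{onto} vertices of their own color.

Replacing an arc $u\to v$ by a directed path of odd length does not change the
winner: the player who starts along the path is the one who must enter $v$, and
loses if $v$ has been visited. After subdividing each arc twice, we have:
\begin{description}
\item[(G)] Every predecessor of a vertex of in-degree at least 2 has in-degree 1
and out-degree 1.
\end{description}
Further subdivisions preserve (G).

\subsection{Edge layout.}

Instead of building edge gadgets, we subdivide $G$ until it fits a fixed grid.
The \emph{honeycomb} is the hexagonal grid, drawn on the cells, in which a white
node $c$ has the black neighbors $c+6e_0$, $c+6e_2$, and $c+6e_4$. Distinct
non-adjacent nodes are at distance at least 12.

\begin{lemma}\label{lem:layout}
Let $G$ be a connected planar graph with $n\ge2$ vertices and maximum degree at
most 3, properly colored in black and white. In polynomial time, one can embed a
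subdivision of $G$ as an induced subgraph of the honeycomb, within a region of
diameter $O(n)$, with each vertex of $G$ on a node of its own color.
\end{lemma}
\begin{proof}
By~\cite{RT}, a planar graph can be drawn in linear time so that the vertices
are disjoint horizontal bars and the edges are non-overlapping vertical
segments, each meeting only the bars of its two ends. Lengthening the bars
slightly, we can give the segments distinct abscissae. Only the order of the
coordinates matters, so we take them to be multiples of 10 of size $O(n)$.

As a graph, the honeycomb is $\mathbb Z^2$ with all horizontal unit edges, and
with an edge from $(x,y)$ to $(x,y+1)$ when $x+y$ is even. The color of a node
tells whether its vertical edge points up or down. Replace each segment, of
abscissa $x$, by the zigzag path in columns $x$ and $x+1$. Replace each bar by
the shortest horizontal path containing the ends of its zigzags. This is an
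induced subdivision of $G$.

A vertex of degree at most 2 on the wrong color is moved one step along its row.
Now take a vertex of degree 3 on the wrong color, and say that its middle zigzag
leaves upward; the other case is symmetric. Erase the bar to the left of this
zigzag. Make the left zigzag end two rows lower, continue it along that row, and
join it to the bar from below, halfway between the other two zigzags. The
subdivision is still induced. The vertical edge of the new branch node points
down, so its color is the right one.
\qed
\end{proof}

The honeycomb is bipartite, so each arc has become a path of odd length. We also
add one isolated node of each color, away from the rest. From now on, $G$ denotes
the resulting induced subgraph of the honeycomb. It satisfies (G) and has the
same winner as the original instance.

\subsection{The vertex gadget.}

The \emph{tile} of a vertex $c$ of $G$ is the hexagon of cells at distance at
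most 3 from $c$ (Fig.~\ref{fig:tile}). It belongs to the player whose color is
that of $c$, and it has three kinds of cells.
\begin{itemize}
\item For each of the three honeycomb neighbors $c+6e$ of $c$, there is a
\emph{gate} made of two cells: the \emph{port} $c+3e$ and the \emph{inner cell}
$c+2e$.
\item The other 15 cells at distance 3 carry stones of the owner. They form
three \emph{walls}.
\item The remaining 16 cells are empty and form the \emph{court}.
\end{itemize}
The tiles at the two ends of an arc share one cell, the \emph{port of the arc}.
All other pairs of tiles are disjoint. We choose a board of side $O(n)$ whose
boundary cells are at distance at least 3 from every tile.

\begin{figure}[t]
\centering
\begin{minipage}{5cm}
\begin{verbatim}
   p W W W     B B B p
  W i . . W   B . . i B
 W . . . . W B . . . . B
W . . . . i p i . . . . B
 W . . . . W B . . . . B
  W i . . W   B . . i B
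   p W W W     B B B p
\end{verbatim}
\end{minipage}
\caption{A white tile and a black tile sharing a port. Walls are marked
\texttt{W} or \texttt{B}, ports \texttt{p}, inner cells \texttt{i}, and court
cells with a dot.}
\label{fig:tile}
\end{figure}

The court stays connected when any two cells are deleted. Indeed, this holds for
the wheel formed by the center and its six neighbors, and each of the other nine
cells has three paths to the wheel, within the court, that share only their
first cell.

Call a stone \emph{stray} if it lies in no wall and in no gate.

\begin{lemma}\label{lem:ring}
A player with at most two stray stones has a winning structure if and only if
they have a stone in each of the three gates of one of their own tiles.
\end{lemma}
\begin{proof}
Either cell of a gate joins the two walls next to it, so a stone in each gate
gives a ring. Conversely, a group touching the boundary of the board consists of
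at most two strays, so the winning structure must be a ring $R$.

\emph{Apart from strays, $R$ lies in one tile of its own color.} Consider the
interior of an opposing tile, that is, its court and inner cells. It holds at
most five stones of the player, so it does not contain $R$. It can only be
entered from a port through the corresponding inner cell, and crossing it from
one inner cell to another takes three strays. Hence $R$ avoids it. Every
non-stray stone of $R$ therefore lies in the hexagon of radius 3 around some
honeycomb node of the player's color. These hexagons are at distance at least 6
from each other, so $R$ meets only one of them, $T$. Moreover $T$ is a tile, as
otherwise $R$ would consist of at most three ports and two strays.

\emph{No port of $T$ is enclosed, but some cell of its court is.} Let $x$ be an
enclosed cell. If $x$ were outside $T$ or at a corner of $T$, three of its rays
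would miss $T$, and (R2) would give three strays. In particular, $x$ is not a
port. If $x$ is a wall cell other than a corner, two of its rays miss $T$. Both
strays are then outside $T$, and a neighbor of $x$ in the court is enclosed
by~(R1). If $x$ is an inner cell, one of its three neighbors in the court is not
in $R$, and is enclosed. Otherwise $x$ itself is in the court.

\emph{$R$ meets every gate of $T$.} The court cells outside $R$ form a connected
set, so by (R1) they are all enclosed. Each inner cell is adjacent to one of
them. It is therefore in $R$ or enclosed, and in the latter case its port, not
being enclosed, is in $R$.
\qed
\end{proof}

\subsection{Assembling the tiles.}

A gate of a vertex is an \emph{entrance} if it corresponds to an incoming arc,
and an \emph{exit} if it corresponds to an outgoing arc. The third gate of $s$
also counts as an entrance. To \emph{plug} a gate is to put a stone of the
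owner's opponent on its inner cell. The owner's opponent needs one move to fill
a plugged gate and two to fill an unplugged one. We complete the position as
follows.
\begin{quote}
At each vertex that has an exit, choose one. If the vertex has in-degree~2, plug
that exit; otherwise, plug the two other gates. Finally, put a black stone on
the entrance port of $s$. White is to move.
\end{quote}
Vertices without an exit, including the two isolated ones, get no plug. For the
others we have:
\begin{description}
\item[(P)] Of the two gates other than any given entrance, exactly one is
plugged.
\end{description}
By Lemma~\ref{lem:ring}, nobody has won yet.

Let Alice be the player, White or Black, who wins the \GG{} instance, and let
Bob be the other. We show that Alice wins the \Hav{} position. She will only
ever play in gates.

A tile of Bob is \emph{dead} if Alice holds both cells of one of its gates. It
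is \emph{guarded} if two of its gates each consist of a stone of Alice and an
empty cell. A position is \emph{calm} if there is no stray, and every tile of
Bob in whose gates he has a stone is dead or guarded.

In a calm position, a \emph{check} is a move that gives Bob a stone in a second
gate of a guarded tile. Alice always replies by filling the third gate, as in a
standard pairing strategy. A check does not win, by Lemma~\ref{lem:ring}. The
reply makes the tile dead and, since Bob's tiles are disjoint, leaves the
position calm. We call all other moves of Bob \emph{quiet}.

\begin{lemma}\label{lem:quiet}
If Bob makes a quiet move in a calm position, he wins neither with that move nor
with his next one.
\end{lemma}
\begin{proof}
After the quiet move, each of his tiles is dead or has his stones in at most one
gate. After his next move he has at most two strays, so Lemma~\ref{lem:ring}
applies.
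\qed
\end{proof}

\begin{lemma}\label{lem:reserve}
If Alice is to move in a calm position and the gates of her isolated tile are
empty, she wins.
\end{lemma}
\begin{proof}
She plays in one gate of this tile and then answers any checks, which do not
touch it. After Bob's first quiet move she plays in a second gate, choosing the
one he has just played in if it is one of the two that she still needs. The
third gate has two empty cells. Bob's next move cannot fill both, and does not
win by Lemma~\ref{lem:quiet}. Alice then closes her ring.
\qed
\end{proof}

\begin{theorem}
\Hav{} is \pspace-complete.
\end{theorem}
\begin{proof}
The position is built in polynomial time, so it remains to show that Alice wins
it. She follows her winning strategy in a simulated game of \GG, where moving
the token along an arc means playing on the port of that arc. As long as the
simulation lasts, she maintains the following invariant on Bob's turns.
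\begin{quote}
The position is calm and the token is on a vertex $v$ of Alice's color. Every
move so far was a token move, a check, or the reply to a check, and was played
in a gate of a tile of Bob that the token has visited.
\end{quote}
If Alice is Black, this holds initially with $v=s$. If she is White, she
establishes it by acting as in Case~2 below, with $w=s$.

Alice holds an entrance port of $v$. Call the two other gates of $v$
\emph{active}. A neighbor $w$ of $v$ across an active gate is of one of three
kinds.
\begin{enumerate}
\item[(a)] $v\to w$ is an arc and $w$ is unvisited.
\item[(b)] $v\to w$ is an arc and $w$ has been visited. The token entered $w$ by
another arc and then left it, so $w$ has in-degree 2 and its only exit is
plugged. Alice took the port of this exit right after Bob entered, and the tile
has been \emph{dead} ever since.
\item[(c)] $w\to v$ is an arc. The token entered $v$ by another arc, so by (G),
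$w$ has in-degree 1 and out-degree 1. It is unvisited, since the token would have
gone on from $w$ to $v$. Its two gates other than its exit are plugged and have
empty ports, so they keep the tile \emph{guarded}.
\end{enumerate}
No check has occurred in any of these tiles. Hence nobody has played in an
active gate, and at least one of the two is entirely empty.

Checks and their replies preserve the invariant, so consider Bob's next quiet
move.

\smallskip\noindent
\emph{Case 1: Bob plays outside the active gates.} Alice takes the port of one
active gate, leaving an entirely empty one. Bob's next move cannot fill that
gate, and does not win by Lemma~\ref{lem:quiet}. Alice then closes her ring.

\smallskip\noindent
\emph{Case 2: Bob plays on the port shared with a neighbor $w$ of kind (a).}
This is a legal token move. Alice's \GG{} strategy answers with an arc $w\to u$,
and she plays on its port, which is empty because $w$ had not been visited
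before. By (P), she now has two stones in the two gates of $w$ other than Bob's
entrance, and he has none there. If her stones are in the same gate, the tile is
dead; otherwise it is guarded. The invariant holds at $u$.

\smallskip\noindent
\emph{Case 3: Bob plays on any other cell of an active gate.} If this cell lies
in a tile of Bob at all, that tile is of kind (b) or (c), and it remains dead or
guarded. The position is calm and Alice's isolated tile is untouched, so she
wins by Lemma~\ref{lem:reserve}.

\smallskip
Each occurrence of Case~2 visits new vertices, so Case~1 or Case~3 eventually
occurs and Alice wins. Thus White wins the \Hav{} position if and only if the
first player wins the \GG{} instance.
\qed
\end{proof}

\section{TwixT}\label{sec:twixt}

\Tw{} is played on a square grid of holes. A move puts a peg in an empty hole.
Pegs of the same color that are a knight's move apart are joined by a straight
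link, provided that it crosses no other link, and players may remove their own
links on their turn. White needs a path of links between the top and bottom
rows, and Black one between the outermost columns. In the variant
\gamename{twixtpp}, links of the same color may cross. Each move fills a hole, so
both games are in \pspace.

In \Hex, the players alternately claim cells of an $n\times n$ parallelogram of
hexagons. White tries to connect top and bottom, Black left and right. There are
no draws, and deciding the winner of a given position is
\pspace-complete~\cite{Reisch}. Following~\cite{BJS14}, we encode such a position
cell by cell. We use the fact that a \Hex{} cell needs only three connections of
each color (see~\cite[Theorem~2.3]{DS}). Distances are now Euclidean.

Take the knight's moves $u_1=(2,1)$, $u_2=(-2,1)$, and $u_3=(1,-2)$. For
$0\le i,j<n$, represent the cell $(i,j)$ by the convex hexagon with center
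$c=i(16,0)+j(4,12)$, white corners $c+4u_k$, and black corners $c-4u_k$. These
hexagons fit together as a \Hex{} board, and adjacent ones share a corner of each
color. In every hexagon and for each $k$, put a \emph{spoke} of linked white pegs
on the holes $c+tu_k$ and one of linked black pegs on the holes $c-tu_k$, where
$1\le t\le4$. To \emph{claim} the cell is to put a peg on $c$ and link it to the
three spokes of its color. The cells occupied in the \Hex{} position are claimed
from the start, and the player to move is unchanged.

The board is $[-30n,30n]^2$. We join the outer cells to its sides by chains of
linked pegs, as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
cells & color & first peg & alternating steps\\\hline
$j=n-1$ & white & $c+(8,4)$ & $(1,2),\ (-1,2)$\\
$j=0$ & white & $c+(4,-8)$ & $(1,-2),\ (-1,-2)$\\
$i=n-1$ & black & $c+(8,-4)$ & $(2,1),\ (2,-1)$\\
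$i=0$ & black & $c+(-8,-4)$ & $(-2,1),\ (-2,-1)$
\end{tabular}
\end{center}
The chains are disjoint and run outside the hexagons, so no links cross. A
winning \Hex{} path of claimed cells gives a winning \Tw{} path.

\begin{theorem}
\Tw{} and \gamename{twixtpp} are \pspace-complete.
\end{theorem}
\begin{proof}
Either player can claim a free cell as long as no peg has been added in the
interior of its hexagon. Indeed, a link obstructing the claim would have both
ends within distance $2\sqrt5$ of $c$, hence in that interior. It would
therefore join two different spokes of the same color. But $u_k\cdot u_l\le0$
for $k\ne l$, so pegs on such spokes are at least $\sqrt{10}$ apart, which is
more than a knight's move.

Let Alice be the winner of the \Hex{} position and Bob her opponent. She follows
her winning strategy in a simulated game of \Hex, claiming the cells it
prescribes and never removing a link. When Bob puts a peg in the interior of the
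hexagon of a cell that is free in the simulation, she records this as his move on
that cell. She records any other move as a move on an arbitrary free cell. The
cells that are free in the simulation can thus always be claimed, and Alice
completes a path unless Bob does so first.

Suppose that he does. Leave his links in place and finish the simulation,
recording arbitrary moves for him while Alice keeps claiming cells. We obtain two
disjoint curves in a square, one joining top and bottom and the other joining
left and right, which is impossible. So Alice wins, under either set of rules.
\qed
\end{proof}

\section{Conclusion}

The hardness of \Hav{} already arises from hexagonal rings with three gaps, each
gap having one or two empty cells. The placement of the plugs alone directs the
token, offers the choices, and forbids second visits, while a tile without plugs
punishes a loss of the initiative. In \Tw, giving each \Hex{} cell a region of
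its own removes the need to compare moves with one another.

Both reductions produce positions in which many pieces are already placed. Like
the earlier proofs, they say nothing about optimal play from the empty board.

\end{document}
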